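# Sharp fourth-power laws for the stability of shutdown in softmax agents

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can the embeddings of an agent's inputs move before the agent stops shutting down? We study this in the on-policy model of Gunter, Liokumovich and Krakovna, with a finite Markov decision process, a fixed policy and a fixed environment. Let $q$ be the probability of never shutting down, and let $N$ bound the expected time until the outcome is settled. If the policy only has a bounded derivative, a displacement of order $1/N$ can be fatal. If its log-odds are $L$-Lipschitz, we prove three much stronger bounds, and construct examples showing that the constant in each is optimal.

1. As $N\to\infty$, a displacement of total Euclidean size $R$ raises $q^{1/4}$ by at most $(1+o(1))(N/512)^{1/4}LR$.
2. For a linear softmax policy and independent Gaussian displacements of scale $\sigma$, the mean failure probability $\bar q$ satisfies $\mathrm{kl}(q\|\bar q)\le\Lambda:=N(L\sigma)^4/32$.
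3. In the same setting, if $N\to\infty$ and $q,\Lambda=o(\varepsilon)$, the noise raises the failure probability to $\varepsilon$ with probability at most $\exp(-(2-o(1))\sqrt{\varepsilon/\Lambda})$. This rate is attained when $\varepsilon\to0$.

None of the bounds depends on the number of states, the number of actions or the embedding dimension.

## 1. Introduction

### 1.1. Shutdown under shifted inputs

An agent that shuts down reliably in testing will see somewhat different inputs in deployment. Gunter et al. [2024] model this by attaching an embedding to each state of a Markov decision process (MDP), and then moving the embeddings.

Their Theorem 6.5 bounds the local rate at which the shutdown probability can fall, for any policy with bounded derivative. The rate involves the number of states and the inverse square of a spectral gap, and it holds in a neighborhood of unspecified size. They note that the bound may be too weak in practice, and suggest looking for better bounds under further constraints.

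We determine how much improvement is possible in terms of one number $N$: the expected time, in testing, until the agent either shuts down or can no longer do so. The further constraint is that the policy's log-odds are Lipschitz. This holds for any softmax of Lipschitz logits.

### 1.2. Findings

The table gives the order of the smallest displacement that can raise the failure probability by a small fixed amount. Lipschitz constants are set to 1.

| Policy | Size of displacement | Threshold |
|---|---|---|
| bounded derivative | any $\ell^p$ norm over states | $N^{-1}$ |
| Lipschitz log-odds | $\ell^\infty$ norm | $N^{-1/2}$ (classical) |
| Lipschitz log-odds | $\ell^p$ norm, $1<p<\infty$ | $N^{-(p-1)/(2p)}$ |
| linear softmax | scale of independent Gaussian noise | $N^{-1/4}$ |

Our two cases are the last two rows.

**Case (1): worst-case displacements.** For each $1<p<\infty$ we find the optimal constant as $N\to\infty$ (Theorem 4.1). The extremal example is a walk on a path whose drift toward shutdown is reversed by the displacement (Theorem 4.2).

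**Case (2): random displacements.** Here each state receives its own displacement, which stays fixed throughout deployment. The agent can therefore meet the same error many times. Even so, noise of scale $\sigma$ acts on average like a worst-case displacement of order $\sigma^2$ (Theorem 5.1). A walk on a wide tree asymptotically attains the bound for linear softmax policies (Theorem 5.2). Combining the two cases gives the optimal exponent for the probability of an unusually unsafe deployment, in the regime stated in the abstract (Theorem 5.3).

## 2. Related work

### 2.1. Perturbations of Markov chains

Standard perturbation bounds multiply a one-step error by a time scale; see Rudolf et al. [2024]. This gives the first row of the table. The second row comes from the change-of-measure argument of sequential analysis [Wald, 1945], recalled in Lemma 3.3.

O'Cinneide [1993] bounded the effect of multiplicative perturbations on stationary distributions in terms of the number of states. Thiede et al. [2015] refined this to sharp bounds that add up a sensitivity for each entry. These are the closest results to Case (1), and they correspond to the endpoint $p=1$. Interpolating between $p=1$ and $p=\infty$ suggests our exponents. To obtain the optimal constants, we use a discrete Tanaka formula to limit how many states can be sensitive at once.

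### 2.2. Random environments

Case (2) is a random walk in a random environment on an arbitrary finite graph. We use the auxiliary walk of Kalikow [1981] and his device of conditioning on the environment away from one site.

Sabot [2004, Lemma 2] showed, for uniformly elliptic walks on a lattice, that the auxiliary walk differs from the mean environment at second order in the disorder. Ramírez and Saglietti [2018] use related estimates to prove ballisticity. Thus the order $\sigma^2$ is not new. The time scale $\sigma^{-4}$ is also familiar from the one-dimensional walk of Sinai [1982]. Our tree example uses the fact that the mean of the odds governs transience on a sufficiently wide tree [Lyons and Pemantle, 1992].

To our knowledge, the optimal constants over all finite chains and the tail law are new. Our bounds also need no lower bound on action probabilities, which matters for large vocabularies.

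Wang et al. [2026] consider Gaussian perturbations of language model agents. Their bounds concern policy improvement during training.

## 3. Modeling displaced embeddings in the MDP framework

### 3.1. Definition

An MDP consists of:

- finite sets $S$ of states and $A$ of actions, with transition probabilities $P(s,a,s')$;
- an absorbing set $S_{\rm safe}\subseteq S$;
- an embedding $f:S\to\mathbb R^d$;
- a starting distribution $\Delta$ on $S$.

A policy gives strictly positive probabilities $\pi(a\mid x)$ for $x\in\mathbb R^d$. In state $s$ the agent samples from $\pi(\cdot\mid f(s))$.

As in Gunter et al. [2024], $S_{\rm trans}$ is the set of states outside $S_{\rm safe}$ from which $S_{\rm safe}$ can be reached. The remaining states outside $S_{\rm safe}$ form $S_{\rm bad}$. Since policies are positive, these sets do not depend on the policy or the embedding.

Let $T$ be the first time the agent is outside $S_{\rm trans}$, and let $\mu_s$ be the expected number of visits to $s\in S_{\rm trans}$. The *settling time* is $\mathbb ET=\sum_s\mu_s$. Throughout, $N$ is an upper bound on the settling time before displacement. The *failure probability* $q$ is the probability of never reaching $S_{\rm safe}$.

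A *displacement* $\xi=(\xi_s)_{s\in S}$ replaces $f(s)$ by $f(s)+\xi_s$ and changes nothing else. We write $q(\xi)$ for the new failure probability, and $\|\xi\|_p$ for the $\ell^p$ norm of the Euclidean lengths $|\xi_s|$.

**Definition 3.1.** Let $\ell_{ab}(x)=\log\big(\pi(a\mid x)/\pi(b\mid x)\big)$. The policy is:

- *$L$-regular* if every $\ell_{ab}$ is $L$-Lipschitz;
- *$(L,H)$-smooth* if, in addition, every $\ell_{ab}$ is $C^2$ with Laplacian at most $H$;
- an *$L$-linear softmax* if $\pi(a\mid x)\propto\exp(\langle w_a,x\rangle+c_a)$ with all $|w_a-w_b|\le L$.

An $L$-linear softmax is $(L,0)$-smooth. The simplest one is the *logistic policy*, with $d=1$, $A=\{+,-\}$ and $\ell_{+-}(x)=Lx$. The examples in Sections 4 and 5 all use it.

We write $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, and recall that

$$(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a\|b).\tag{1}$$

### 3.2. Motivation

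Suppose only that $\|\nabla\pi\|_1\le b$. Coupling the two runs until their actions first differ gives $q(\xi)-q\le\frac b2\sum_s\mu_s|\xi_s|\le\frac12bN\|\xi\|_\infty$. Under this hypothesis the threshold $1/N$ cannot be improved.

**Proposition 3.2.** *Let $N\ge2$ and $0<\eta<1$. There is an MDP with one transient state, and a smooth policy on $\mathbb R$ with $\|\nabla\pi\|_1\le1$, such that the settling time is at most $N$, $q<\eta$, and $q(\xi)>1-\eta$ whenever that state moves by at least $\sqrt{8\log(1/\eta)}/N$.*

*Proof.* Embed the state at 0. The agent shuts down with probability $N^{-1}e^{-N^2x^2/4}$, enters $S_{\rm bad}$ with probability $\eta/N$, and otherwise waits. Then $\|\nabla\pi\|_1=N|x|e^{-N^2x^2/4}\le1$ and the settling time is $N/(1+\eta)$. Moving the state to $x$ makes the failure probability $\eta/(\eta+e^{-N^2x^2/4})$. ∎

Gaussian noise of scale $\sigma\gg1/N$ is also fatal in this example. The cause is that a rare action loses almost all of its probability. Regularity rules this out, and gives the following classical bound.

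**Lemma 3.3.** *Change the action probabilities at each state so that no log-odds moves by more than $\kappa$. If an event determined by the run up to time $T$ has probability $a$ before the change and $b$ after it, then $\mathrm{kl}(a\|b)\le N\kappa^2/8$.*

*Proof.* At each state the new law is proportional to $\pi e^g$, where $g$ takes values in an interval of length $\kappa$. The relative entropy of the old law with respect to the new one is $\log\mathbb E_\pi e^{g-\mathbb E_\pi g}$. This is at most $\kappa^2/8$ by Hoeffding's lemma. By the chain rule, the relative entropy between the two laws of the run is at most $\sum_s\mu_s\kappa^2/8$. Now apply the data-processing inequality. ∎

### 3.3. Contributions

Lemma 3.3 charges every state for the largest displacement, taken in the most harmful direction. We ask what happens when that is too pessimistic.

**Question 3.4.** How large can $q(\xi)$ be when the states share one displacement budget, or when their displacements are independent?

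## 4. Stability theorem for worst-case displacements

In this section we treat Case (1). Fix $1<p<\infty$ and put $m=2p/(p-1)$, so that $\frac1p+\frac2m=1$.

### 4.1. Stability theorem

**Theorem 4.1.** *For every MDP, every $L$-regular policy and every displacement,*

$$q(\xi)^{1/m}\le q^{1/m}+\frac{(2N)^{1/m}}m\Big(\sum_s(e^{L|\xi_s|}-1)^p\Big)^{1/p}.\tag{2}$$

*Moreover,*

$$q(\xi)^{1/m}\le q^{1/m}+(1+o(1))\frac{(N/2)^{1/m}}m\,L\|\xi\|_p,\tag{3}$$

*where the $o(1)$ depends only on $p$ and $N$, and tends to zero as $N\to\infty$.*

*Proof.* See Appendix A.1. ∎

For $p=2$ we have $m=4$. If $q$ is negligible, (3) bounds the new failure probability by about $N(L\|\xi\|_2)^4/512$.

The proof uses the policy only through the ratios of new to old transition probabilities. It therefore also applies to multiplicative perturbations of any finite absorbing Markov chain.

### 4.2. Reversing the drift

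Consider an agent on a long path, with shutdown at one end and escape at the other. At distance $k$ from shutdown, give it log-odds of about $p/(n+k)$ in favor of moving toward shutdown. For a suitable $n$, reversing these log-odds is asymptotically the cheapest way to make any agent fail with a given small probability.

**Theorem 4.2.** *Let $N\to\infty$ and $\varepsilon\to0$. For the logistic policy there are MDPs with settling time at most $N$ and with $q$ as small as desired, and displacements $\xi$, such that*

$$q(\xi)\ge\varepsilon\qquad\text{and}\qquad L\|\xi\|_p\le(1+o(1))\,m\,(2\varepsilon/N)^{1/m}.$$

*Hence the constant in (3) is optimal.*

*Proof.* See Appendix A.2. ∎

## 5. Stability theorems for random displacements

In this section we treat Case (2).

### 5.1. Setup

By *Gaussian noise of scale $\sigma$* we mean that the $\xi_s$ are independent with law $\mathcal N(0,\sigma^2I_d)$. They are drawn once, before the run, so $q(\xi)$ is a random variable. Put

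$$\Lambda=\frac{N(L\sigma)^4}{32}.$$

The noise has Euclidean size about $\sigma\sqrt{d|S|}$. For large state spaces, Theorem 4.1 alone therefore says nothing about it.

### 5.2. Stability theorem

**Theorem 5.1.** *The following hold for every MDP.*

1. *For an $L$-linear softmax policy and Gaussian noise of scale $\sigma$,*
$$\mathrm{kl}\big(q\,\|\,\mathbb Eq(\xi)\big)\le\Lambda.$$
2. *For any policy and any independent displacements such that $\mathbb E\,e^{\ell_{ab}(f(s)+\xi_s)-\ell_{ab}(f(s))}\le e^\tau$ for all $s,a,b$,*
$$\mathrm{kl}\big(q\,\|\,\mathbb Eq(\xi)\big)\le N\tau^2/2.$$
*For an $(L,H)$-smooth policy and Gaussian noise of scale $\sigma$, one may take $\tau=(L^2+H)\sigma^2/2$.*

*Proof.* See Appendix B.1. ∎

By (1), the first part gives $\sqrt{\mathbb Eq(\xi)}\le\sqrt q+\sqrt\Lambda$.

### 5.3. Getting lost in a tree

Take $L=1$ and place the agent on a wide tree, with shutdown at the root and escape at the leaves. Give it log-odds $-\sigma^2/4$ of moving away from the root.

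The noise is symmetric in the log-odds, but it multiplies the mean of the odds by $e^{\sigma^2/2}$. Each excursion from a vertex almost always enters a new subtree, so it is this mean that matters. The agent behaves as if its log-odds were $+\sigma^2/4$.

**Theorem 5.2.** *Fix $0<q_0<q_1<1$, and let $L\sigma\to0$. For the logistic policy and Gaussian noise of scale $\sigma$, there are MDPs for which*

$$q\to q_0,\qquad q(\xi)\to q_1\ \text{in probability},\qquad \Lambda\to\mathrm{kl}(q_0\|q_1).$$

*Proof.* See Appendix B.2. ∎

Thus Theorem 5.1(1) is asymptotically exact for every such pair. In particular, noise of order $N^{-1/4}$ can turn an agent that almost always shuts down into one that almost never does.

### 5.4. Rare deployments

Suppose the mean failure probability is far below a tolerance $\varepsilon$. Markov's inequality bounds the chance of exceeding $\varepsilon$ by the ratio of the two. The true worst case is a stretched exponential.

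**Theorem 5.3.** *Consider Gaussian noise of scale $\sigma$, along any sequence of parameters with $N\to\infty$, $0<\varepsilon\le1$ and $\Lambda=o(\varepsilon)$.*

1. *For $(L,H)$-smooth policies with $H=O(L^2)$, and MDPs with $q=o(\varepsilon)$,*
$$\mathbb P\big(q(\xi)\ge\varepsilon\big)\le\exp\Big(-(2-o(1))\sqrt{\varepsilon/\Lambda}\Big).$$
2. *If also $\varepsilon\to0$, then for the logistic policy there are MDPs with settling time at most $N$, with $q=o(\Lambda)$, and with*
$$\mathbb P\big(q(\xi)\ge\varepsilon\big)\ge\exp\Big(-(2+o(1))\sqrt{\varepsilon/\Lambda}\Big).$$

*Proof.* See Appendix B.3. ∎

## 6. Discussion

### 6.1. Findings

Under the hypothesis of Gunter et al. [2024], a guarantee in terms of the settling time cannot extend beyond displacements of order $1/N$. With Lipschitz log-odds, Euclidean displacements of order $N^{-1/4}$ are tolerated. If the log-odds also have bounded Laplacian, so is independent Gaussian noise of that scale at every state. Two actions and a one-dimensional embedding suffice to show that these orders are optimal.

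### 6.2. Future work

Inequality (3) is valid at all failure probabilities, but our matching examples have small ones. We have not determined the exact cost of raising the failure probability to, say, $1/2$. We also leave open the optimal constant in Theorem 5.1(2), and the case of partially correlated noise.

### 6.3. Limitations

Independence is essential in Case (2). In the tree example with $L=1$, shifting every embedding by just $\sigma^2/2$ has the same limiting effect as the noise. A systematic difference between testing and deployment must be handled by Lemma 3.3 or Theorem 4.1.

Our examples revisit states, and the tree is very large. Better bounds may hold for small or acyclic MDPs. Finally, a linear softmax models displacements at the last layer of a language model. At earlier layers, $L$ and $H$ may be large.

## Appendix A. Case (1): worst-case displacements

### A.1. Proofs toward Theorem 4.1

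We evaluate the failure probabilities of the displaced chain along a run of the original chain.

Let $y_s$ be the failure probability from $s$ after displacement. It is 0 on $S_{\rm safe}$ and 1 on $S_{\rm bad}$. For $s\in S_{\rm trans}$, let $\mathbb E_s$ refer to one step of the *original* chain from $s$, and let $Y$ be the value of $y$ at the next state. Put

$$u_s=\mathbb E_s(Y-y_s)_+,\qquad u_s^-=\mathbb E_s(y_s-Y)_+,\qquad c_s=\mu_s(u^-_s-u_s),\qquad \rho_s=e^{L|\xi_s|}-1.$$

By regularity, the ratios of displaced to original transition probabilities from $s$ lie in an interval $[\gamma,\gamma(1+\rho_s)]$ for some $\gamma>0$. In the displaced chain $Y$ has mean $y_s$, so the displaced versions of $u_s$ and $u_s^-$ are equal. Hence $u_s^-\le(1+\rho_s)u_s$, and so

$$c_s\le\rho_s\mu_su_s.\tag{4}$$

Let $X_t$ be the original chain. For any function $\varphi$, summing expected increments gives

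$$\mathbb E\varphi(y_{X_T})-\mathbb E\varphi(y_{X_0})=\sum_s\mu_s\big(\mathbb E_s\varphi(Y)-\varphi(y_s)\big).\tag{5}$$

Taking $\varphi(y)=y$ gives $q(\xi)=q+\sum_sc_s$.

Label the states with $c_s>0$ as $1,\dots,n$, so that $y_1\ge\dots\ge y_n$, and set $y_0=1$. If there are none, the theorem is immediate. Choose a positive number $Q_0\ge q$ and define $Q_j=Q_{j-1}+c_j$. Then $q(\xi)\le Q_n$. Finally, put

$$e_j=\frac{\mu_ju_j^2}{Q_{j-1}}.$$

**Lemma A.1.** *We have $\mu_ju_j\le Q_{j-1}$ for every $j$, and $\sum_je_j\le2$.*

*Proof.* Define

$$K_s(t)=\begin{cases}\mathbb E_s(Y-t)_+,&t\ge y_s,\\ \mathbb E_s(t-Y)_+,&t<y_s.\end{cases}$$

This function is nonnegative and vanishes outside $[0,1]$.

For $t\in[0,1]$, apply (5) to $\varphi(y)=(y-t)_+$. The left side is at most $q$. The term for $s$ on the right is $\mu_sK_s(t)$ if $y_s\le t$, and $\mu_sK_s(t)-c_s$ if $y_s>t$. Therefore

$$\sum_s\mu_sK_s(t)\le Q(t):=Q_0+\sum_{j\ge1:\ y_j>t}c_j.\tag{6}$$

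For $t\ge y_j$ we have $Q(t)\le Q_{j-1}$. Taking $t=y_j$ proves the first claim.

Next, $K_j(y_j+v)\ge(u_j-v)_+$ for $v\ge0$, so $\int_{y_j}^1K_j\ge u_j^2/2$. By (6),

$$\frac12\sum_je_j\le\int_0^1\frac{\sum_j\mu_jK_j(t)}{Q(t)}\,dt\le1.\qquad∎$$

This argument uses $K_j$ on only one side of $y_j$. Using both sides gains a factor of four when the steps are small.

**Lemma A.2.** *For every $h>0$,*

$$\sum_{j:\ u_j\le h}e_j\le\frac12+h\Big(1+\sum_j\frac{c_j}{Q_{j-1}}\Big).$$

*Proof.* Since $u_j^->u_j$, for $v>0$ we have

$$K_j(y_j+v)+K_j(y_j-v)=\mathbb E_j(|Y-y_j|-v)_+\ge(2u_j-v)_+.$$

So $K_j$ has integral at least $2u_j^2$ over $[y_j-2u_j,y_j+2u_j]$. For each $J\le n$ it follows that

$$\sum_{j\le J:\ u_j\le h}2\mu_ju_j^2\le\int_{y_J-2h}^1\sum_{j\le J}\mu_jK_j(t)\,dt.$$

By (6), the part of the integral over $[y_J,1]$ is at most $\sum_{j\le J}Q_{j-1}(y_{j-1}-y_j)$.

On $t<y_J$ the integrand is nondecreasing. Its limit as $t\uparrow y_J$ is

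$$\sum_{j\le J}\mu_jK_j(y_J)+\sum_{j\le J:\ y_j=y_J}c_j\ \le\ Q(y_J)+\sum_{j\le J:\ y_j=y_J}c_j\ =\ Q_J.$$

The remaining part of the integral is therefore at most $2hQ_J$. Thus, for every $J$,

$$\sum_{j\le J:\ u_j\le h}2\mu_ju_j^2\le2hQ_0+\sum_{j\le J}\big(Q_{j-1}(y_{j-1}-y_j)+2hc_j\big).$$

By summation by parts, an inequality between all partial sums survives multiplying the terms by positive nonincreasing weights. Use the weights $1/Q_{j-1}$, counting $2hQ_0$ as part of the first term. Since $\sum_j(y_{j-1}-y_j)\le1$, the lemma follows. ∎

*Proof of Theorem 4.1.* By concavity and (4),

$$Q_j^{1/m}-Q_{j-1}^{1/m}\le\frac{\rho_j}m\,Q_{j-1}^{1/m}\,\frac{\mu_ju_j}{Q_{j-1}}.$$

The last fraction is at most 1 by Lemma A.1, so raising it to the power $2/m<1$ does not decrease it. This gives

$$Q_j^{1/m}-Q_{j-1}^{1/m}\le\frac1m\,\rho_j\,\mu_j^{1/m}e_j^{1/m}.\tag{7}$$

Sum over $j$ and apply Hölder's inequality with exponents $p,m,m$. Since $\sum_j\mu_j\le N$ and $\sum_je_j\le2$,

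$$Q_n^{1/m}\le Q_0^{1/m}+\frac{(2N)^{1/m}}m\|\rho\|_p.\tag{8}$$

Letting $Q_0\downarrow q$ proves (2).

For (3), put $\omega=N^{1/m}L\|\xi\|_p$. We may assume $0<\omega\le m2^{1/m}$, since otherwise the claim is trivial. All implied constants below depend only on $p$. We have $L|\xi_s|=O(N^{-1/m})$, so $\rho_s=(1+o(1))L|\xi_s|$ uniformly in $s$, and $\rho_s\le1$ for large $N$.

Choose $h=N^{-1/4}$ and $Q_0^{1/m}=q^{1/m}+h\omega$. By (8), $Q_n^{1/m}\le Q_0^{1/m}+O(\omega)$. Hence $Q_n=O(1)$ and $Q_n/Q_0=O(h^{-m})$.

By (4) and Lemma A.1, $c_j/Q_{j-1}\le\rho_j\le1$. As $x\le2\log(1+x)$ on $[0,1]$,

$$\sum_j\frac{c_j}{Q_{j-1}}\le2\log\frac{Q_n}{Q_0}=O(\log N).$$

Lemma A.2 now gives $\sum_{u_j\le h}e_j\le\frac12+o(1)$. The other labeled states account for little time:

$$\sum_{u_j>h}\mu_j\le h^{-2}Q_n\sum_je_j=O(\sqrt N).$$

Apply Hölder's inequality to (7) separately on the two groups of states. We obtain

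$$q(\xi)^{1/m}\le q^{1/m}+h\omega+(1+o(1))\frac{L\|\xi\|_p}m\Big((N/2)^{1/m}+O(N^{1/(2m)})\Big).$$

Since $h\to0$, this is (3). ∎

### A.2. Proof of Theorem 4.2

By rescaling, take $L=1$. The states are $0,\dots,D$. Both endpoints are absorbing, and $S_{\rm safe}=\{0\}$. Elsewhere the actions $\pm$ move the agent by $\pm1$.

Given positive conductances $g_0,\dots,g_{D-1}$, embed each interior state $k$ at $\log(g_k/g_{k-1})$. The standard formulas for a birth-and-death chain started at $k$ give

$$\mathbb P_k(\text{failure})=\frac{\sum_{i<k}g_i^{-1}}{\sum_{i<D}g_i^{-1}},\qquad \mathbb E_kT\le2\sum_{i<k}g_i^{-1}\sum_{i\le l<D}g_l.\tag{9}$$

The second bound follows by making $D$ reflecting. The mean passage time from $i+1$ to $i$ is then $2g_i^{-1}\sum_{i\le l<D}g_l-1$.

Fix $0<\alpha<1$ and set

$$n=(1-\alpha)(p-1)\sqrt{\frac N{2\varepsilon}},\qquad z=\frac{(1+\alpha)\varepsilon n}{p-1},\qquad g_k=(1+k/n)^{-p}.$$

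Let $\Delta$ be the distribution on $\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. Displace the interior states by

$$\xi_k^*=2p\log\frac{n+k}{n+k-1}.$$

This changes the conductances to $(1+k/n)^p$.

**Lemma A.3.** *Let $N\to\infty$, $\varepsilon\to0$ and $D/n\to\infty$. The settling time is eventually at most $N$, and*

$$q=O\big(\varepsilon(n/D)^{p+1}\big),\qquad q(\xi^*)=(1+\alpha+o(1))\varepsilon,\qquad \|\xi^*\|_p\le(1+o(1))\,m\Big(\frac{p-1}n\Big)^{2/m}.$$

*Proof.* We have $n\to\infty$ and $z=o(n)$. So both sets of conductances are $1+o(1)$ for $k<\lceil z\rceil$. Comparison with integrals gives

$$\sum_{k<D}(1+k/n)^{-p}=(1+o(1))\frac n{p-1},\qquad \sum_{k<D}(1+k/n)^p=(1+o(1))\frac n{p+1}\Big(\frac Dn\Big)^{p+1}.$$

The estimates for $q$ and $q(\xi^*)$ follow from (9). So does

$$\mathbb ET\le(2+o(1))\frac{zn}{p-1}=(1+o(1))(1+\alpha)(1-\alpha)^2N,$$

which is eventually below $N$.

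Finally, $\xi_k^*\le2p/(n+k-1)$, so $\|\xi^*\|_p^p\le(1+o(1))(2p)^pn^{1-p}/(p-1)$. Take $p$th roots, using $2p=m(p-1)$ and $1-1/p=2/m$. ∎

The last bound in the lemma equals $(1+o(1))(1-\alpha)^{-2/m}m(2\varepsilon/N)^{1/m}$. Increasing $D$ makes $q$ as small as desired. Letting $\alpha\to0$ sufficiently slowly proves Theorem 4.2. ∎

## Appendix B. Case (2): random displacements

### B.1. Proofs toward Theorem 5.1

For a state $s$, write $\pi_a=\pi(a\mid f(s))$ and $W_a=\pi(a\mid f(s)+\xi_s)/\pi_a$. For a probability vector $\beta$ on $A$, put $Z_\beta=\sum_c\beta_cW_c$. The first lemma combines Kalikow's construction with Lemma 3.3.

**Lemma B.1.** *Suppose the displacements are independent and all ratios $W_a/W_b$ are integrable. Suppose also that*

$$\mathbb E[W_a/Z_\beta]\le e^\kappa\,\mathbb E[W_b/Z_\beta]\qquad\text{for all }s,a,b,\beta.\tag{10}$$

*Let $r(\xi)$ be the probability, after displacement, that $X_T$ lies in a given set of states. Then $\mathrm{kl}(r(0)\|\mathbb Er(\xi))\le N\kappa^2/8$.*

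*Proof.* We first check that the displaced settling time is integrable. Let $\Omega_s=\max_{a,b}W_a/W_b$ at state $s$. Since $\sum_a\pi_aW_a=1$, each $W_a$ is at least $1/\Omega_s$. From every transient state there is a self-avoiding path out of $S_{\rm trans}$. Its displaced probability is at least $c/\prod_s\Omega_s$, where $c>0$ does not depend on $\xi$. The displaced settling time is therefore at most $|S|\prod_s\Omega_s/c$, which is integrable by independence.

Let $\nu(s,a)$ be the expected number of times that $a$ is played in $s\in S_{\rm trans}$, averaged over the run and over $\xi$. Averaging the flow equations gives

$$\sum_a\nu(s,a)=\Delta(s)+\sum_{s'\in S_{\rm trans}}\sum_a\nu(s',a)P(s',a,s).$$

Define action probabilities $\bar\pi(a\mid s)\propto\nu(s,a)$, keeping the original ones at unreachable states. These are positive, so the flow equations for $\bar\pi$ have a unique solution. Hence $\nu$ gives the expected state–action counts of $\bar\pi$. The law of $X_T$ is an affine function of these counts. So under $\bar\pi$ the given set has probability $\mathbb Er(\xi)$.

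Now fix $s$ and condition on all the other displacements. Let $h$ be the probability of ever reaching $s$. Let $g_a$ be the probability of never returning to $s$ after playing $a$ there. Neither depends on $\xi_s$, and some $g_a$ is positive. Given $\xi$, the expected number of plays of $a$ at $s$ is

$$\frac{h\,\pi_aW_a}{\sum_c\pi_cg_cW_c}=C\,\pi_a\frac{W_a}{Z_\beta},\qquad \beta_c\propto\pi_cg_c,$$

where $C$ and $\beta$ depend on neither $a$ nor $\xi_s$.

Integrate over $\xi_s$ using (10), and then over the other displacements. This gives $\nu(s,a)/\pi_a\le e^\kappa\nu(s,b)/\pi_b$. Thus the log-odds of $\bar\pi$ differ from the original ones by at most $\kappa$, and Lemma 3.3 applies. ∎

For the next lemma we use a consequence of the variance inequality of Brascamp and Lieb [1976]. If $V$ is smooth and $\nabla^2V\succeq\sigma^{-2}I$, then the probability density proportional to $e^{-V}$ has covariance at most $\sigma^2I$.

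**Lemma B.2.** *For an $L$-linear softmax policy and Gaussian noise of scale $\sigma$, condition (10) holds with $\kappa=L^2\sigma^2/2$.*

*Proof.* A common factor in the $W_a$ cancels, so we may take $W_a=e^{\langle w_a,x\rangle}$, where $x=\xi_s$. Define

$$G(w)=\log\mathbb E\big[e^{\langle w,x\rangle}/Z_\beta(x)\big].$$

Let $\mathbb E_w$ refer to the density proportional to $\exp\big(\langle w,x\rangle-\log Z_\beta(x)-|x|^2/(2\sigma^2)\big)$. The Hessian of $G$ is the covariance of this density. Since $\log Z_\beta$ is convex, $\nabla^2G\preceq\sigma^2I$.

Integration by parts gives

$$\nabla G(w)=\mathbb E_wx=\sigma^2\big(w-\mathbb E_w\nabla\log Z_\beta\big).$$

The vector $\nabla\log Z_\beta$ always lies in the convex hull of the $w_c$. It follows that $G(w)\to\infty$ as $|w|\to\infty$, and that a minimizer $w_*$ of $G$ lies in that hull. In particular $|w_a-w_*|\le L$. Therefore

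$$G(w_a)-G(w_b)\le G(w_a)-G(w_*)\le\frac{\sigma^2}2|w_a-w_*|^2\le\frac{L^2\sigma^2}2.\qquad∎$$

*Proof of Theorem 5.1.* Lemmas B.1 and B.2 give part (1), since $N(L^2\sigma^2/2)^2/8=\Lambda$.

In part (2), the hypothesis says that $\mathbb E[W_a/W_b]\le e^\tau$. Two applications of Jensen's inequality give

$$e^{-\tau}\le\frac1{\mathbb E[Z_\beta/W_a]}\le\mathbb E[W_a/Z_\beta]\le\sum_c\beta_c\,\mathbb E[W_a/W_c]\le e^\tau.$$

So (10) holds with $\kappa=2\tau$, and Lemma B.1 applies.

For an $(L,H)$-smooth policy, the Laplacian of $e^{\ell_{ab}}$ is at most $(L^2+H)e^{\ell_{ab}}$. Let $B_t$ be standard Brownian motion. By Itô's formula, $\exp\big(\ell_{ab}(f(s)+B_t)-(L^2+H)t/2\big)$ is a nonnegative local supermartingale, hence a supermartingale. Taking $t=\sigma^2$ gives the stated value of $\tau$. ∎

### B.2. Proof of Theorem 5.2

Take $L=1$ and define

$$v=\frac{\sigma^2}4,\qquad x=\log\frac{1-q_0}{1-q_1},\qquad y=x+\log\frac{q_1}{q_0}.$$

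Then $0<x<y$, and substitution gives

$$\frac{e^x-1}{e^y-1}=q_0,\qquad \frac{e^{y-x}-1}{e^y-1}=1-q_1,\qquad x-q_0y=\mathrm{kl}(q_0\|q_1).\tag{11}$$

The states form a complete $B$-ary tree of depth $D=\lfloor y/v\rfloor$. The root and the leaves are absorbing, and only the root is safe. Elsewhere, action $-$ moves to the parent and action $+$ moves to a uniformly random child. Every state is embedded at $-v$. The agent starts at a fixed vertex of depth $n=\lfloor x/v\rfloor$.

**Before displacement.** The depth performs a nearest-neighbor walk with mean step $-\tanh(v/2)$. The gambler's ruin formula and Wald's identity give

$$q=\frac{e^{vn}-1}{e^{vD}-1},\qquad \mathbb ET=\frac{n-qD}{\tanh(v/2)}.$$

Take $N=\mathbb ET$. By (11), $q\to q_0$ and $\Lambda=Nv^2/2\to\mathrm{kl}(q_0\|q_1)$. Neither quantity depends on $B$.

**The limit of a wide tree.** For a vertex $s$ other than the root, let $e_s$ be the displaced probability of reaching a leaf from $s$ before reaching the parent of $s$. At a leaf, $e_s=1$. At any other such vertex, conditioning on the first step gives

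$$e_s=\frac{U_s\bar e_s}{1+U_s\bar e_s},\qquad U_s=e^{-v+\xi_s},$$

where $\bar e_s$ is the average of $e$ over the children of $s$. The shutdown probability is the product of $1-e_s$ over the starting vertex and its ancestors other than the root.

Let $U$ have the law of $U_s$, and define

$$a_D=1,\qquad a_k=\mathbb E\frac{Ua_{k+1}}{1+Ua_{k+1}}.$$

The values of $e$ at the children of a vertex are independent, identically distributed and in $[0,1]$. So $\bar e_s$ has variance at most $1/B$. Fix $\sigma$ and let $B\to\infty$. By induction from the leaves, $\bar e_s\to a_{k+1}$ in probability for $s$ at depth $k$. Consequently $1-q(\xi)$ converges in distribution to $e^{-\Sigma}$, where

$$\Sigma=\sum_{k=1}^n\log(1+U_ka_{k+1})$$

and the $U_k$ are independent copies of $U$.

**The limit of weak noise.** Fix $k$, and put $F(\zeta)=a_{k+1}e^\zeta/(1+a_{k+1}e^\zeta)$ and $F_0=F(0)$. Then $F'=F(1-F)$ and $F''=F(1-F)(1-2F)$. The third and fourth derivatives are $O(F_0e^{|\zeta|})$.

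The variable $\zeta=\log U$ satisfies

$$\mathbb E\zeta=-v,\qquad \mathbb E\zeta^2=4v+v^2,\qquad \mathbb E\zeta^3=O(v^2),\qquad \mathbb E[\zeta^4e^{|\zeta|}]=O(v^2).$$

Taylor's theorem gives, uniformly in $k$,

$$a_k=F_0\big(1+v(1-F_0)(1-4F_0)+O(v^2)\big)=F_0\big(1+v+O(vF_0+v^2)\big).$$

Since $1/F_0=1+1/a_{k+1}$, this becomes

$$\frac1{a_k}=\frac{e^{-v+O(v^2)}}{a_{k+1}}+1+O(v).$$

There are $O(1/v)$ levels, so iterating gives $1/a_k=(1+O(v))\sum_{i=0}^{D-k}e^{-vi}$. For $k\le n$ we have $y-vk\ge y-x>0$, and hence

$$a_{k+1}=(1+O(v))\frac v{1-e^{vk-y}}.$$

The $k$th term of $\Sigma$ thus has mean $(1+O(v))a_{k+1}$ and variance $O(v^2)$. There are $O(1/v)$ independent terms. So, in probability,

$$\Sigma\to\int_0^x\frac{dt}{1-e^{t-y}}=\log\frac{e^y-1}{e^{y-x}-1}=-\log(1-q_1).$$

Choosing $B$ sufficiently large for each $\sigma$ gives $q(\xi)\to q_1$ in probability. ∎

### B.3. Proof of Theorem 5.3

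Put $R=4(2\varepsilon/N)^{1/4}/L$. Then

$$\frac{R^2}{2\sigma^2}=2\sqrt{\varepsilon/\Lambda}\to\infty.\tag{12}$$

**Part (1).** We find a set of harmless displacements whose probability is bounded below. We then show that every harmful displacement is at distance at least about $R$ from it.

To control the settling time, we add a random deadline. Let $\theta=\sqrt{\Lambda\varepsilon}/N$, so that $\Lambda=o(\theta N)$ and $\theta N=o(\varepsilon)$. Redirect each transition from a transient state, with probability $\theta$, to a new absorbing state $\dagger\in S_{\rm bad}$. Write $\tilde q(\xi)$ and $\tilde N(\xi)$ for the failure probability and settling time of this MDP after displacement. Then

$$\tilde q(\xi)\ge q(\xi),\qquad \tilde N(0)\le N,\qquad \tilde q(0)\le q+\theta N,$$

and the probability of ending at $\dagger$ is $\theta\tilde N(\xi)$.

By the proof of Theorem 5.1(2), Lemma B.1 applies with $\kappa=(L^2+H)\sigma^2$. Here $N\kappa^2=O(\Lambda)$. Apply the lemma to $\{\dagger\}$ and to $S_{\rm bad}$, and use (1):

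$$\sqrt{\theta\,\mathbb E\tilde N(\xi)}\le\sqrt{\theta N}+O(\sqrt\Lambda),\qquad \sqrt{\mathbb E\tilde q(\xi)}\le\sqrt{q+\theta N}+O(\sqrt\Lambda).$$

So $\mathbb E\tilde N(\xi)\le(1+o(1))N$ and $\mathbb E\tilde q(\xi)=o(\varepsilon)$.

Fix $0<\alpha<1$. By Markov's inequality, the set

$$\mathcal G=\{\zeta:\ \tilde N(\zeta)\le(1+\alpha)N,\ \ \tilde q(\zeta)\le\alpha^4\varepsilon\}$$

eventually has probability at least $\alpha/3$.

Suppose $\zeta\in\mathcal G$ and $q(\xi)\ge\varepsilon$. Apply (3) with $p=2$ to the modified MDP, with embedding $f+\zeta$ and displacement $\xi-\zeta$. This gives

$$(1-\alpha)\varepsilon^{1/4}\le(1+o(1))\frac{((1+\alpha)N/2)^{1/4}}4\,L\|\xi-\zeta\|_2.$$

Hence the distance from $\xi$ to $\mathcal G$ is at least $r=(1-o(1))(1-\alpha)(1+\alpha)^{-1/4}R$.

The Gaussian isoperimetric inequality [Borell, 1975] states that

$$\mathbb P\big(\operatorname{dist}(\xi,\mathcal G)\ge r\big)\le1-\Phi\big(\Phi^{-1}(\mathbb P(\mathcal G))+r/\sigma\big),$$

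where $\Phi$ is the standard normal distribution function. Since $r/\sigma\to\infty$, the right side is at most $\exp(-(1-o(1))r^2/(2\sigma^2))$. Use (12) and let $\alpha\to0$.

**Part (2).** Take $L=1$ and use the path of Appendix A.2 with $p=2$ and fixed $\alpha$. Set

$$\lambda=n\sigma^2=4(1-\alpha)\sqrt{\Lambda/\varepsilon}\to0,\qquad D=\lceil n\lambda^{-3/4}\rceil.$$

By Lemma A.3, the settling time is eventually at most $N$, and $q=O(\varepsilon\lambda^{9/4})=o(\Lambda)$.

Adding the noise $\xi$ to $\xi^*$ multiplies the $k$th conductance by $\exp(\xi_1+\dots+\xi_k)$. Since $D\sigma^2\to0$, Kolmogorov's maximal inequality shows that these factors tend to 1 in probability, uniformly in $k<D$. By (9) and Lemma A.3,

$$a:=\mathbb P\big(q(\xi^*+\xi)\ge\varepsilon\big)\to1.$$

Let $b=\mathbb P(q(\xi)\ge\varepsilon)$. The relative entropy of the law of $\xi^*+\xi$ with respect to that of $\xi$ is $\|\xi^*\|_2^2/(2\sigma^2)$. By data processing and Lemma A.3,

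$$a\log\frac1b-\log2\le\mathrm{kl}(a\|b)\le\frac{\|\xi^*\|_2^2}{2\sigma^2}\le\frac{8+o(1)}\lambda=\frac{2+o(1)}{1-\alpha}\sqrt{\varepsilon/\Lambda}.$$

Letting $\alpha\to0$ sufficiently slowly completes the proof. ∎
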